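\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\uot}{\mathrm{UOT}}
\newcommand{\duot}{\widetilde{\mathrm{UOT}}}
\newcommand{\cJ}{\mathcal{J}}

\title{Optimality of Debiased Unbalanced Barycenters\\ using a Change of Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measures with different total masses can be averaged by minimizing a weighted sum of debiased unbalanced optimal transport (UOT) costs. This loss is not convex, yet Janati, Cuturi and Gramfort (2022) proved that all its stationary points are global minima. Their method for averaging spatio-temporal signals rests on this theorem. We give a short proof of it by showing that the loss is a convex function of $y^{\gamma/(\gamma+\varepsilon)}$, where $y$ is the unknown measure, $\varepsilon$ is the entropic regularization and $\gamma$ is the marginal penalty. Convexity is read directly from the dual problem, without optimal dual variables, Sinkhorn equations or a gradient formula. The same change of variable identifies the debiased cost with the unbalanced Sinkhorn divergence of S\'ejourn\'e et al., and gives uniqueness of the barycenter for positive definite kernels.
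\end{abstract}

\section{Introduction}

Images and maps of brain activity are non-negative measures on a fixed set of locations, and their total mass varies from one sample to the next. To average time series of such measures, \citet{janati22} alternate between aligning the series in time and computing a spatial barycenter at each time point.

Formally, given $x_1,\dots,x_N\in\R^p_+$ and positive weights $w_1,\dots,w_N$ with sum one, the spatial step is the Fr\'echet mean problem
\begin{equation}
\label{eq:frechet}
\min_{y\in\R^p_+}\cJ(y),\qquad \cJ(y)=\sum_{k=1}^N w_k\,\duot(x_k,y),
\end{equation}
where $\duot$ is the debiased cost recalled in Section~\ref{s:uot}. The loss $\cJ$ fails to be convex already for $p=1$. The main guarantee of \citet[Section 4.2]{janati22} is that, for a positive semi-definite kernel,
\[
\nabla\cJ(\bar x)=0\quad\Longrightarrow\quad \cJ(y)\geq\cJ(\bar x)\quad\text{for all }y\in\R^p_+ .
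\]
This justifies computing barycenters through a fixed point system, and it is the theorem we prove here. Their results on Soft-DTW and Delannoy numbers are independent of it and are not revisited.

\paragraph{Related work}
The only earlier proof we know is the original one. It introduces optimal dual scalings for each of the pairs $(x_k,\bar x)$, $(x_k,y)$, $(x_k,x_k)$, $(\bar x,\bar x)$ and $(y,y)$, and expresses $\cJ$ and $\nabla\cJ$ through them. It then applies a suboptimality lemma to a test point assembled from four of these scalings. Three resulting sums are simplified with the Sinkhorn equations and the stationarity condition, and positivity of the kernel concludes. The same kind of test point appears for balanced transport in \citet{janati20b}. Non-negativity and coercivity of $\duot$ are due to \citet{janati20a}.

Convexity is known in a neighboring model, where entropy is measured against the product of the two inputs instead of a uniform reference. \citet{feydy19} proved it for probability measures, and \citet[Theorem 5]{sejourne19} for unbalanced transport. The two steps of our Lemma~\ref{lem:convex} follow the pattern of \citet[Propositions 3 and 4, Section 2.3]{feydy19}: the cross term is an envelope of affine functions, and the self term is a partial infimum of a convex function. We prove both steps in full and use no result of these papers.

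In the balanced case, the reference only contributes marginal entropies \citep{dimarino19}, which debiasing removes \citep{janati20b}. In the unbalanced case the two references give different losses, and \citet{janati22} treat them as separate models. To our knowledge, the change of variable that connects them has not been noticed.

\paragraph{Challenges and contributions}
Set $\omega=\gamma/(\gamma+\varepsilon)$.
\begin{itemize}
\item The obstacle is the non-convexity of $\cJ$. We show that each term $\duot(x_k,y)$ is convex in $y^\omega$. The theorem then follows by comparing a chord with a tangent, and the barycentric structure of \eqref{eq:frechet} plays no role.
\item The formula for $\nabla\cJ$ involves negative powers of the dual scalings, which vanish off the support of $\bar x$. Our argument does not use this formula and covers vectors with zero entries.
\item As complements, we relate the two choices of reference, prove uniqueness for positive definite kernels, and show that no other exponent can replace $\omega$.
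\end{itemize}

\paragraph{Structure}
Section~\ref{s:uot} recalls the cost and derives its standard dual form. Section~\ref{s:main} proves the theorem. Section~\ref{s:more} contains the complements, which the proof does not need.

\paragraph{Notation}
We write $\R^p_+$ and $\R^p_{++}$ for the closed and open positive orthants, $\one$ for the all-ones vector, and $|x|$ for the sum of the entries of a vector or matrix. Powers, exponentials and the product $\odot$ act entrywise. For non-negative arrays, $\kl(s|t)=\sum_i\big(s_i\log(s_i/t_i)-s_i+t_i\big)$, where $s_i\log(s_i/t_i)$ is $0$ if $s_i=0$ and $+\infty$ if $s_i>0=t_i$.

\section{Debiased unbalanced OT and its dual}
\label{s:uot}

\paragraph{Background}
Fix $\varepsilon,\gamma>0$ and a symmetric cost matrix $C\in\R^{p\times p}$. Set
\[
K=e^{-C/\varepsilon},\qquad \rho=\frac{\varepsilon}{\gamma},\qquad \omega=\frac{\gamma}{\gamma+\varepsilon}=\frac1{1+\rho}.
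\]
The kernel $K$ is symmetric with positive entries. As in \citet{janati22}, we assume that it is positive semi-definite. For $x,y\in\R^p_+$, the entropic unbalanced cost \citep{chizat18} and its debiased version \citep{janati20a} are
\begin{align}
\uot(x,y)&=\min_{P\in\R^{p\times p}_+}\ \varepsilon\kl(P|K)+\gamma\kl(P\one|x)+\gamma\kl(P^\top\one|y),\label{eq:uot}\\
\duot(x,y)&=\uot(x,y)-\tfrac12\uot(x,x)-\tfrac12\uot(y,y).\nonumber
\end{align}

\paragraph{Dual problem}
Define
\[
D_{x,y}(a,b)=\gamma\langle x,a^{-\rho}\rangle+\gamma\langle y,b^{-\rho}\rangle+\varepsilon\langle a,Kb\rangle,
\qquad
\Phi(x,y)=\inf_{a,b\in\R^p_{++}}D_{x,y}(a,b).
\]
Clearly $0\le\Phi<\infty$. The next statement is the usual duality formula \citep{chizat18}, from which the original proof also starts. We derive it for completeness.

\begin{proposition}
\label{prop:dual}
For all $x,y\in\R^p_+$, $\uot(x,y)=\varepsilon|K|+\gamma|x|+\gamma|y|-\Phi(x,y)$. Consequently,
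\begin{equation}
\label{eq:split}
\duot(x,y)=\tfrac12\Phi(x,x)+\tfrac12\Phi(y,y)-\Phi(x,y).
\end{equation}
\end{proposition}

\begin{proof}
For finite convex functions $f,g$ on Euclidean spaces and a linear map $L$, Fenchel's theorem \citep[Corollary 31.2.1]{rockafellar70} states that
\[
\inf\,(f+g\circ L)=-\min_P\,\{f^*(-L^\top P)+g^*(P)\}.
\]
Take $L(u,v)=(u_i+v_j)_{ij}$, so that $L^\top P=(P\one,P^\top\one)$, and
\[
f(u,v)=\gamma\langle x,e^{-u/\gamma}-1\rangle+\gamma\langle y,e^{-v/\gamma}-1\rangle,
\qquad g(Q)=\varepsilon\langle K,e^{Q/\varepsilon}-1\rangle .
\]
With $a=e^{u/\varepsilon}$ and $b=e^{v/\varepsilon}$, the left side is $\Phi(x,y)-\varepsilon|K|-\gamma|x|-\gamma|y|$. For $\lambda>0$ and $t\geq0$, the conjugate of $r\mapsto\lambda t(e^{r/\lambda}-1)$ equals $\lambda\kl(s|t)$ at $s\ge0$ and $+\infty$ at $s<0$. Hence the right side is $-\uot(x,y)$.
\end{proof}

\section{Global optimality via a change of variable}
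\label{s:main}

We write the unknown measure as $y=z^{1+\rho}$, that is, $z=y^\omega$. Then
\[
y_j\,b_j^{-\rho}=b_j\,(z_j/b_j)^{1+\rho}.
\]
This is the perspective of the convex function $t\mapsto t^{1+\rho}$, so it is homogeneous of degree one and jointly convex in $(z_j,b_j)\in\R_+\times\R_{++}$. Homogeneity handles the cross term of \eqref{eq:split}, and joint convexity handles the self term.

\begin{lemma}[Convexity]
\label{lem:convex}
Let $x\in\R^p_+$ and $y=z^{1+\rho}$. As functions of $z\in\R^p_+$, $\Phi(x,y)$ is concave and $\Phi(y,y)$ is convex. Hence $z\mapsto\duot(x,z^{1+\rho})$ is convex.
\end{lemma}

\begin{proof}
\emph{Cross term.} Fix $a$ and minimize $D_{x,y}(a,b)$ over each $b_j$ separately. We have
\[
\inf_{b_j>0}\big\{\gamma z_j^{1+\rho}b_j^{-\rho}+\varepsilon b_j(Ka)_j\big\}=z_j\,m_j(a),
\qquad m_j(a)=\inf_{h>0}\big\{\gamma h^{-\rho}+\varepsilon h(Ka)_j\big\}.
\]
Indeed, substitute $b_j=z_jh$ if $z_j>0$; both sides vanish if $z_j=0$. Therefore
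\[
\Phi(x,y)=\inf_{a\in\R^p_{++}}\big\{\gamma\langle x,a^{-\rho}\rangle+\langle z,m(a)\rangle\big\}
\]
is an infimum of affine functions of $z$, and so is concave.

\emph{Self term.} Given $a,b\in\R^p_{++}$, let $c=\sqrt{a\odot b}$. The AM--GM inequality gives $a_j^{-\rho}+b_j^{-\rho}\geq2c_j^{-\rho}$ and $a_ib_j+a_jb_i\geq2c_ic_j$. Since $K_{ij}=K_{ji}>0$, it follows that $D_{y,y}(a,b)\geq D_{y,y}(c,c)$. Therefore
\begin{equation}
\label{eq:self}
\Phi(y,y)=\inf_{c\in\R^p_{++}}H(z,c),\qquad
H(z,c)=2\gamma\sum_{j=1}^p c_j\Big(\frac{z_j}{c_j}\Big)^{1+\rho}+\varepsilon\langle c,Kc\rangle .
\end{equation}
The function $H$ is jointly convex, being a sum of perspectives and a positive semi-definite quadratic form. Its infimum over $c$ is thus convex in $z$.

The last claim follows from \eqref{eq:split}.
\end{proof}

We can now prove the theorem of \citet{janati22}. The hypothesis $\nabla\cJ(\bar x)=0$ has its usual meaning, namely $\cJ(y)=\cJ(\bar x)+o(\|y-\bar x\|)$ as $y\to\bar x$ in $\R^p_+$. This also makes sense on the boundary of the orthant.

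\begin{proposition}[Main result]
\label{prop:main}
If $\bar x\in\R^p_+$ and $\nabla\cJ(\bar x)=0$, then $\cJ(y)\geq\cJ(\bar x)$ for every $y\in\R^p_+$.
\end{proposition}

\begin{proof}
For $t\in(0,1]$, let $y_t=\big((1-t)\bar x^{\omega}+t\,y^{\omega}\big)^{1+\rho}$. The map $s\mapsto s^{1+\rho}$ is Lipschitz on bounded subsets of $\R_+$, so $\|y_t-\bar x\|=O(t)$. By Lemma~\ref{lem:convex}, $\cJ(y_t)\le(1-t)\cJ(\bar x)+t\cJ(y)$. Hence
\[
\cJ(y)-\cJ(\bar x)\ \geq\ \frac{\cJ(y_t)-\cJ(\bar x)}{t}\ \xrightarrow[t\to0]{}\ 0 .\qedhere
\]
\end{proof}

\section{Reference measure and uniqueness}
\label{s:more}

\subsection{$\duot$ as a Sinkhorn divergence}

With KL marginal penalties, the model of \citet{sejourne19} reads
\begin{align*}
\uot^\otimes(\alpha,\beta)&=\min_{P\in\R^{p\times p}_+}\ \langle P,C\rangle+\varepsilon\kl(P|\alpha\beta^\top)+\gamma\kl(P\one|\alpha)+\gamma\kl(P^\top\one|\beta),\\
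S_\varepsilon(\alpha,\beta)&=\uot^\otimes(\alpha,\beta)-\tfrac12\uot^\otimes(\alpha,\alpha)-\tfrac12\uot^\otimes(\beta,\beta)+\tfrac\varepsilon2\big(|\alpha|-|\beta|\big)^2 .
\end{align*}
The following identity explains where the exponent $\omega$ comes from.

\begin{proposition}
\label{prop:identity}
For all $x,y\in\R^p_+$, $\duot(x,y)=S_\varepsilon(x^\omega,y^\omega)$.
\end{proposition}

\begin{proof}
Let $\alpha=x^\omega$ and $\beta=y^\omega$. The objectives defining $\uot(x,y)$ and $\uot^\otimes(\alpha,\beta)$ are finite for the same plans, those with $P_{ij}=0$ whenever $x_iy_j=0$. On the supports, $(\gamma+\varepsilon)\log\alpha_i=\gamma\log x_i$ and $(\gamma+\varepsilon)\log\beta_j=\gamma\log y_j$. So the terms that depend on $P$ add up to the same function in both objectives. Comparing the constant terms and using Proposition~\ref{prop:dual},
\[
\uot^\otimes(\alpha,\beta)=\varepsilon|\alpha||\beta|+\gamma|\alpha|+\gamma|\beta|-\Phi(x,y).
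\]
All the mass terms cancel in $S_\varepsilon(\alpha,\beta)$, which leaves \eqref{eq:split}.
\end{proof}

Through this identity, Lemma~\ref{lem:convex} is the finite-support counterpart of the convexity theorem of \citet{sejourne19}, with singular kernels allowed.

\subsection{Uniqueness of the barycenter}

\begin{proposition}
\label{prop:unique}
If $K$ is positive definite, then $z\mapsto\cJ(z^{1+\rho})$ is strictly convex. In particular, $\cJ$ has at most one minimizer.
\end{proposition}

\begin{proof}
By \eqref{eq:split} and Lemma~\ref{lem:convex}, it suffices to show that $\Psi(z)=\inf_cH(z,c)$ is strictly convex. If $z_j=0$, then $H$ is increasing in $c_j$, so the infimum in \eqref{eq:self} is computed by setting $c_j=0$. As a function of the remaining coordinates, $H$ tends to $+\infty$ when one of them tends to $0$ or to $+\infty$. It therefore has a minimizer $c$, and the first order condition gives
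\[
z^{1+\rho}=c^{1+\rho}\odot Kc .
\]
This also holds at the coordinates where $z_j=c_j=0$. Distinct points $z,z'$ thus have distinct minimizers $c,c'$. Evaluate $H$ at the midpoint of $(z,c+\delta\one)$ and $(z',c'+\delta\one)$, use convexity of the perspective terms, and let $\delta\downarrow0$. We obtain
\[
\Psi\Big(\frac{z+z'}2\Big)\leq\frac{\Psi(z)+\Psi(z')}2-\frac\varepsilon4\langle c-c',K(c-c')\rangle<\frac{\Psi(z)+\Psi(z')}2 .\qedhere
\]
\end{proof}

\begin{remark}
\citet{janati22} mention uniqueness when introducing their result, although its statement and proof concern global optimality only. Uniqueness can fail for a singular kernel. Take $p\ge2$ and $C=0$, so that $K=\one\one^\top$, and put $X=|x^\omega|$ and $Y=|y^\omega|$. Jensen's inequality gives $\langle x,a^{-\rho}\rangle\geq X^{1+\rho}|a|^{-\rho}$. For fixed $|a|$ and $X>0$, this bound is approached as $a/|a|\to x^\omega/X$. The same holds for $y$, so the weighted AM--GM inequality yields
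\[
\Phi(x,y)=\inf_{s,t>0}\big\{\gamma X^{1+\rho}s^{-\rho}+\gamma Y^{1+\rho}t^{-\rho}+\varepsilon st\big\}=(2\gamma+\varepsilon)(XY)^{\frac1{1+\omega}} .
\]
By \eqref{eq:split},
\[
\duot(x,y)=\Big(\gamma+\frac\varepsilon2\Big)\Big(X^{\frac1{1+\omega}}-Y^{\frac1{1+\omega}}\Big)^2 .
\]
The barycenters of a single input $x\neq0$ are thus all the $y\in\R^p_+$ with $\sum_jy_j^\omega=X$. In the coordinates $u=y^\theta$ with $\theta>0$, this set is $\{u\in\R^p_+:\sum_ju_j^{\omega/\theta}=X\}$, which is convex only if $\theta=\omega$. Hence $\omega$ is the only positive exponent that makes $\cJ$ convex for every positive semi-definite kernel.
\end{remark}

\section{Conclusion}

The debiased unbalanced barycenter problem is a convex problem written in non-linear coordinates. In the variable $y^\omega$, the dual cross term is an infimum of affine functions and the dual self term is a partial infimum of a jointly convex function. Global optimality of stationary points follows from these two facts. Convergence of the Sinkhorn-type iterations of \citet{janati22} is a separate question, which we have not addressed.

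\begin{thebibliography}{8}

\bibitem[Chizat et~al.(2018)]{chizat18}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard.
\newblock Scaling algorithms for unbalanced optimal transport problems.
\newblock \emph{Mathematics of Computation}, 87:2563--2609, 2018. arXiv:1607.05816.

\bibitem[Di~Marino and Gerolin(2019)]{dimarino19}
S.~Di~Marino and A.~Gerolin.
\newblock An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm.
\newblock arXiv:1911.06850, 2019.

\bibitem[Feydy et~al.(2019)]{feydy19}
J.~Feydy, T.~S\'ejourn\'e, F.-X. Vialard, S.~Amari, A.~Trouv\'e, and G.~Peyr\'e.
\newblock Interpolating between optimal transport and MMD using Sinkhorn divergences.
\newblock In \emph{AISTATS}, 2019. arXiv:1810.08278.

\bibitem[Janati et~al.(2020a)]{janati20a}
H.~Janati, M.~Cuturi, and A.~Gramfort.
\newblock Spatio-temporal alignments: Optimal transport through space and time.
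\newblock In \emph{AISTATS}, 2020a. arXiv:1910.03860.

\bibitem[Janati et~al.(2020b)]{janati20b}
H.~Janati, M.~Cuturi, and A.~Gramfort.
\newblock Debiased Sinkhorn barycenters.
\newblock In \emph{ICML}, pages 4692--4701, 2020b. arXiv:2006.02575.

\bibitem[Janati et~al.(2022)]{janati22}
H.~Janati, M.~Cuturi, and A.~Gramfort.
\newblock Averaging spatio-temporal signals using optimal transport and soft alignments.
\newblock arXiv:2203.05813, 2022.

\bibitem[Rockafellar(1970)]{rockafellar70}
R.~T. Rockafellar.
\newblock \emph{Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem[S\'ejourn\'e et~al.(2019)]{sejourne19}
T.~S\'ejourn\'e, J.~Feydy, F.-X. Vialard, A.~Trouv\'e, and G.~Peyr\'e.
\newblock Sinkhorn divergences for unbalanced optimal transport.
\newblock arXiv:1910.12958, 2019.

\end{thebibliography}

\end{document}
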